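# Convergence sets of the superimposed algorithm for inconsistent split problems: sharp dimension thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The superimposed algorithm of Zhu, Yao, Liou and Yao converges whenever the underlying split equilibrium and fixed point problem has a solution. We drop solvability, hold the two resolvent parameters and the step size constant, and study the set of parameter triples for which the algorithm converges. This set is always an $F_\sigma$. We determine all pairs of Hilbert spaces $H_1,H_2$ in which every $F_\sigma$ set of admissible triples occurs. For arbitrary or $C^\infty$ data, the condition is that $\dim H_1\ge3$, $\dim H_2\ge2$, and one of the dimensions is at least $4$. For real-analytic data, it is $\dim H_1=\infty$ and $\dim H_2\ge2$. For affine data, both dimensions must be infinite. If $\dim H_1<\infty$ and the data are real-analytic, the convergence set is convex and relatively open after an explicit change of variables.

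**MSC:** 47H09; 47H05; 47J25

**Keywords:** split equilibrium problem; inconsistent problem; superimposed algorithm; $F_\sigma$ set; invariance of domain

## 1 Introduction

This article is about the behaviour of a split algorithm on problems that have no solution. We reach our question through three problems.

**Problem 1: the split equilibrium and fixed point problem**

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $T,S$ be nonexpansive mappings, and let $F,G$ be monotone bifunctions with equilibrium sets $\operatorname{EP}(F),\operatorname{EP}(G)$. He and Du [2] asked for a point of
$$\Gamma=\{x\in \operatorname{Fix}(T)\cap \operatorname{EP}(F): Ax\in \operatorname{Fix}(S)\cap \operatorname{EP}(G)\}.$$
Zhu, Yao, Liou and Yao [1] superimposed all the data in one mapping,
$$W_\theta=TU^F_\lambda\bigl(I+\delta A^*(SU^G_\gamma-I)A\bigr),\qquad \theta=(\lambda,\gamma,\delta),\tag{1.1}$$
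where $U^F_\lambda$ and $U^G_\gamma$ are the resolvents. They proved that a viscosity iteration of $W_\theta$ converges strongly if $\Gamma\ne\emptyset$. With the normalization $\|A\|=1$, their theorem covers every constant choice of $\theta$ in
$$\Omega=(0,\infty)\times(0,\infty)\times(0,1).$$
For related iterations with a common solution, Sulaver [3] has recently found how fast a resolvent parameter may vanish.

**Problem 2: inconsistent problems**

When $\Gamma=\emptyset$, the mapping $W_\theta$ may or may not have a fixed point; see [4] for a survey of inconsistent projection methods. For Byrne's CQ-algorithm [5], the fixed points do not depend on the step size. In general their existence can depend on a parameter. Modifying an example of De Pierro, Baillon, Combettes and Cominetti [6, Example 2.4] gave three relaxed projections whose composition has a fixed point exactly on a proper subinterval of relaxation parameters.

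Bauschke and Moursi [7] computed the closure of the range of $I-V$ when $V$ is a composition of nonexpansive mappings, all but one of them averaged. This decides whether approximate fixed points exist. Exact fixed points depend also on the boundary of the range, which is known to be nonconvex in some cases [8, 9].

**Problem 3: the convergence set**

Let $\mathcal P\subset\Omega$ be the set of constant parameters for which the algorithm of [1] converges. *Which sets can $\mathcal P$ be, and how does the answer depend on the two spaces?* We know of no earlier study of this question.

The set $\mathcal P$ is always an $F_\sigma$. Put $d_i=\dim H_i$. Theorem 3.5 says exactly when there is no other restriction.

| Class of data | Every $F_\sigma$ subset of $\Omega$ occurs if and only if |
|---|---|
| arbitrary, or $C^\infty$ | $d_1\ge3$, $d_2\ge2$ and $\max\{d_1,d_2\}\ge4$ |
| real-analytic | $d_1=\infty$ and $d_2\ge2$ |
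| affine | $d_1=d_2=\infty$ |

For instance, there are $C^\infty$ data with $H_1=\mathbb R^4$ and $H_2=\mathbb R^2$ for which the iterates converge if $\lambda,\gamma,\delta$ are all rational, and are unbounded otherwise. In contrast, real-analytic data with $d_1<\infty$ always give a set that is convex in the variables
$$\xi(\theta)=(\lambda,\delta\gamma,\delta).$$
Note that $\xi$ is a homeomorphism of $\Omega$ onto itself.

The hardest case is $d_1=d_2=3$. Our smooth constructions use a four-dimensional space, with three coordinates recording $\theta$ and one along which the iterates can escape. Two three-dimensional spaces might conceivably share this work. A dimension count does not exclude this, because the mappings are only Lipschitz and fixed points need not be unique. We exclude it using Baire's theorem and invariance of domain for set-valued mappings.

**Special cases**

1. If $F=0$ and $G=0$ on the whole spaces, only $\delta$ matters. The convergent step sizes form an interval when $d_1=1$, and can form any $F_\sigma$ subset of $(0,1)$ when $d_1\ge2$ (Corollary 3.7).
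2. If $T$ and $S$ are identities, the convergence sets are exactly those given by an $F_\sigma$ condition on $(\delta/\lambda,\gamma)$. All of them occur with $(d_1,d_2)=(3,2)$ (Corollary 3.9).

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. As in [1], every bifunction $F:C\times C\to\mathbb R$ is required to satisfy the following for all $x,y,z\in C$:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([10]) *For $r>0$ and $y\in H$ there is a unique $u=U_r^Fy\in C$ such that $F(u,x)+\frac1r\langle x-u,u-y\rangle\ge0$ for all $x\in C$. The mapping $U^F_r$ is firmly nonexpansive.*

This inequality involves $y$ and $r$ only through $(y-u)/r$. Hence, for $r,r'>0$,
$$U^F_r(u+rb)=u\iff U^F_{r'}(u+r'b)=u.\tag{2.1}$$
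It follows that $\operatorname{ran}(I-U_r^F)=r\operatorname{ran}(I-U^F_1)$ and
$$\|U^F_{r'}y-U^F_ry\|\le\frac{|r'-r|}{r}\,\|y-U^F_ry\|.\tag{2.2}$$
If $N:H\to H$ is continuous and monotone, then $F(x,y)=\langle Nx,y-x\rangle$ satisfies (H1)-(H4), and $U_r^F=(I+rN)^{-1}$. When $N$ is constant, the resolvent is a translation.

**Definition 2.2** *Data* on $(H_1,H_2)$ consist of a linear operator $A:H_1\to H_2$ with $\|A\|=1$, nonempty closed convex sets $C\subset H_1$ and $D\subset H_2$, nonexpansive mappings $T:C\to C$ and $S:D\to D$, and bifunctions $F$ on $C$ and $G$ on $D$.

Suppose that $C=H_1$, $D=H_2$, and $F,G$ come from monotone operators $N_F,N_G$ as above. We call the data *smooth*, *analytic* or *affine* if $T,S,N_F,N_G$ are all $C^\infty$, real-analytic or continuous affine, respectively.

The normalization loses nothing when $A\ne0$. Multiply $G$ and the inner product of $H_2$ by $\|A\|^{-2}$, and replace $\delta$ by $\delta\|A\|^2$.

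**Definition 2.3** For a nonexpansive mapping $V:H\to H$, put
$$h_V(v)=\sup_{x\in H}\langle x-Vx,v\rangle\in(-\infty,\infty].$$
We call $V$ *averaged* if $V=(1-c)I+cV'$ with $0<c<1$ and $V'$ nonexpansive.

Firmly nonexpansive mappings are averaged. Nonexpansiveness of $V$ is equivalent to
$$\tfrac12\|(I-V)x-(I-V)y\|^2\le\langle (I-V)x-(I-V)y,\,x-y\rangle.\tag{2.3}$$
We also use the demiclosedness principle: if $x_n\rightharpoonup x$ and $x_n-Vx_n\to0$, then $Vx=x$.

**Lemma 2.4** ([7, Theorem 3.3]) *Let $V,V':H\to H$ be nonexpansive, with one of them averaged. Then $\operatorname{ran}(I-VV')$ and $\operatorname{ran}(I-V)+\operatorname{ran}(I-V')$ have the same closure. In particular, $h_{VV'}=h_V+h_{V'}$.*

**Lemma 2.5** ([11]) *Let $\{x_n\},\{w_n\}$ be bounded and $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$, where $\beta_n\in[0,1]$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\limsup(\|w_{n+1}-w_n\|-\|x_{n+1}-x_n\|)\le0$, then $w_n-x_n\to0$.*

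The next lemma collects standard consequences of (2.3). Part (iii) is a form of Minty's theorem on nearly convex ranges (see [9]).

**Lemma 2.6** *Let $V:H\to H$ be nonexpansive and $x,v\in H$.*

(i) *The function $t\mapsto\langle(I-V)(x+tv),v\rangle$ is nondecreasing and tends to $h_V(v)$ as $t\to\infty$.*

(ii) *If $h_V(v)=0=\langle x-Vx,v\rangle$, then $V(x+tv)=Vx+tv$ for all $t\ge0$.*

(iii) *If $\dim H<\infty$, and $h_V$ vanishes on a subspace $L$ and is positive off $L$, then $\operatorname{Fix}(V)\neq\emptyset$.*

*Proof* Monotonicity in (i) follows from (2.3). For $y\in H$ put $\Delta=(I-V)(x+tv)-(I-V)y$. By (2.3),
$$t\langle\Delta,v\rangle\ge\tfrac12\|\Delta\|^2-\langle\Delta,x-y\rangle\ge-\tfrac12\|x-y\|^2.$$
Dividing by $t$ and letting $t\to\infty$ gives (i). Taking $y=x$ in the first inequality gives (ii).

In (iii), the range of $I-V$ lies in $L^\perp$, so $V$ maps $L^\perp$ into itself. For $k\ge2$ let $x_k\in L^\perp$ solve $x_k=(1-1/k)Vx_k$. If $\|x_k\|\ge\|y\|$, then
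$$\langle y-Vy,x_k-y\rangle\le\langle x_k-Vx_k,x_k-y\rangle=-\frac{\langle x_k,x_k-y\rangle}{k-1}\le0.$$
If $\|x_k\|\to\infty$ along a subsequence, a cluster point $v\in L^\perp$ of $x_k/\|x_k\|$ therefore has $h_V(v)\le0$, which is excluded. So $\{x_k\}$ is bounded, and its cluster points are fixed by $V$. $\square$

Let $Q\subset\mathbb R^2$ be a closed disc. Call a set-valued mapping from $Q$ to $\mathbb R^2$ *admissible* if it has nonempty convex values and compact graph. By Cellina's theorem [12], every neighbourhood of such a graph contains the graph of a continuous function on $Q$. We need a stable form of set-valued invariance of domain (compare [13]). The proof is Borsuk's classical argument.

**Lemma 2.7** *Let $Q$ have centre $q_0$. Let $Y$ be admissible with pairwise disjoint values, and let $y_0\in Y(q_0)$.*

(i) *Let $Y_k$ be admissible, and suppose that each neighbourhood of the graph of $Y$ contains the graph of $Y_k$ for all large $k$. Then $y_0\in Y_k(Q)$ for all large $k$.*

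(ii) *The point $y_0$ is interior to $Y(Q)$.*

*Proof* Take $q_0=0$, and suppose that (i) fails along a subsequence. Since $Y_k(Q)$ is compact, there are continuous mappings $\phi_k:Q\to\mathbb R^2\setminus\{y_0\}$ whose graphs lie within distance $o(1)$ of the graph of $Y$. For $q\in\partial Q$ and $t\in[0,1]$, consider
$$\phi_k(q)-(1-t)y_0-t\phi_k(0)\qquad\text{and}\qquad \phi_k(q)-\phi_k(-tq).$$
For large $k$ neither expression has a zero. Otherwise, in the limit, $Y(q)$ would meet the convex set $Y(0)$ or the set $Y(-tq)$ for some such $q,t$.

Thus $\phi_k-y_0$, restricted to $\partial Q$, is homotopic in $\mathbb R^2\setminus\{0\}$ to an odd mapping. Its winding number is therefore odd. This is impossible, since it has no zero in $Q$.

For (ii), apply (i) to $Y_k=Y+y_0-y_k$, where $y_k\to y_0$ is arbitrary. $\square$

The last lemma encodes a $\sigma$-compact set in two ways. Part (ii) is classical.

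**Lemma 2.8** *Let $E\subset\mathbb R^d$ be $\sigma$-compact.*

(i) *There is a $1$-Lipschitz $C^\infty$ function $\psi:\mathbb R\times\mathbb R^d\to\mathbb R$ such that $\psi(t,s)=t$ has a solution $t$ exactly when $s\in E$.*

(ii) *There are continuous functions $\omega_k:\mathbb R^d\to\mathbb R$ such that $\sum_k\omega_k(s)^2<\infty$ exactly when $s\in E$.*

*Proof* Write $E$ as an increasing union of compact sets $E_n$, $n\ge1$.

(i) Choose $C^\infty$ functions $e_n$ with zero set $E_n$, with all derivatives bounded, and with $|e_n|\le1$ and $\|\nabla e_n\|\le1$. Put $\chi_n(t)=\exp(1/(t-n))$ for $t<n$ and $\chi_n(t)=0$ otherwise. Then $-1\le\chi_n'\le0$, and $\chi_n^2\le n^2|\chi_n'|$ on $[0,\infty)$. Set
$$\varphi(t,s)=\sum_n c_n\chi_n(t)e_n(s)^2.$$
Here the $c_n>0$ are so small that $\sum c_nn^2\le\frac14$ and the series converges uniformly with all derivatives. For $t\ge0$ we have $-1\le\varphi_t\le0$, and the Cauchy-Schwarz inequality gives
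$$\|\nabla_s\varphi\|\le2\sum_nc_nn|\chi'_n|^{1/2}|e_n|\le|\varphi_t|^{1/2}.$$
Hence $(1+\varphi_t)^2+\|\nabla_s\varphi\|^2\le1$ for $t\ge0$.

Take a $C^\infty$ function $\tau\ge0$ with $0\le\tau'\le1$ and $\tau(t)=t$ for $t\ge1$. Then $\tau(t)\ge t$ everywhere, and $\psi(t,s)=\tau(t)+\varphi(\tau(t),s)$ is $1$-Lipschitz. If $\psi(t,s)=t$, then $\tau(t)=t$ and $\varphi(t,s)=0$, so $s\in E_n$ for all $n>t$. Conversely, $s\in E_n$ gives $\psi(n,s)=n$.

(ii) Let $r_n=\min\{1,\operatorname{dist}(\cdot,E_n)\}$, with $r_n=1$ if $E_n=\emptyset$. Enumerate the functions
$$\bigl(\min\{1,lr_n\}-\min\{1,(l-1)r_n\}\bigr)^{1/2},\qquad l,n\ge1.$$
The sum of their squares at $s$ is the number of $n$ with $s\notin E_n$. $\square$

Every $F_\sigma$ subset of $\Omega$ is $\sigma$-compact, so the lemma applies to its continuous images.

## 3 Main results

Fix nonzero real Hilbert spaces $H_1,H_2$ of dimensions $d_1,d_2$, and data on them. Let $f:H_1\to H_1$ be a $\rho$-contraction. Let $B$ be bounded and self-adjoint on $H_1$, with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$. Let $\sigma>0$ and $\alpha_n,\beta_n\in(0,1)$ satisfy the conditions of [1]:
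$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad0<\liminf\beta_n\le\limsup\beta_n<1,\qquad\sigma\rho<\bar\gamma.$$

**Algorithm 3.1** Given $\theta\in\Omega$ and $x_0\in H_1$, put
$$x_{n+1}=\alpha_n\sigma f(x_n)+\beta_nx_n+\bigl((1-\beta_n)I-\alpha_nB\bigr)W_\theta x_n.\tag{3.1}$$

The *convergence set* $\mathcal P$ consists of those $\theta$ for which $\{x_n\}$ converges strongly. We write
$$M_\gamma=A^*(I-SU_\gamma^G)A,\qquad W_\theta=TU^F_\lambda(I-\delta M_\gamma).$$
Since $\|A\|=1$, (2.3) shows that $I-M_\gamma$ is nonexpansive. So $I-\delta M_\gamma$ is averaged and $W_\theta$ is nonexpansive. By (2.2), $W_\theta x$ is continuous in $\theta$, uniformly for $x$ in bounded sets. Put $h_\theta=h_{W_\theta}$.

**Proposition 3.2**

(i) *We have $\mathcal P=\{\theta:\operatorname{Fix}(W_\theta)\ne\emptyset\}$, so $\mathcal P$ depends only on the data. For $\theta\notin\mathcal P$, the sequence $\{x_n\}$ is unbounded.*

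(ii) *The set $\mathcal P_l$ of those $\theta$ for which $W_\theta$ has a fixed point of norm at most $l$ is closed in $\Omega$. Hence $\mathcal P$ is an $F_\sigma$.*

(iii) *With $h_0=h_{TP_C}$, $h_1=h_{U_1^F}$, $h_2=h_{U_1^G}\circ A$ and $h_3=h_{SP_D}\circ A$, we have*
$$h_\theta=h_0+\lambda h_1+\delta\gamma h_2+\delta h_3.\tag{3.2}$$

*Proof* (i) If $\operatorname{Fix}(W_\theta)\neq\emptyset$, strong convergence follows from [1, Corollary 3.4], applied on the whole spaces with $W_\theta$ and $I$ in place of $T$ and $S$. Conversely, let $\{x_n\}$ be bounded. Then $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$ with $w_n-W_\theta x_n\to0$. Lemma 2.5 gives $x_n-W_\theta x_n\to0$, so every weak cluster point is fixed.

(ii) Let $\theta_j\to\theta\in\Omega$, and let $W_{\theta_j}y_j=y_j$ with $\|y_j\|\le l$. Then $y_j-W_\theta y_j\to0$, and we again take a weak cluster point.

(iii) By Lemma 2.6(i),
$$h_{I-\delta M_\gamma}(v)=\delta\sup_x\langle(I-SU^G_\gamma)Ax,Av\rangle=\delta h_{SU_\gamma^G}(Av).$$
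Now apply Lemma 2.4 to $(SP_D)U^G_\gamma$, to $(TP_C)U^F_\lambda$ and to $(TU_\lambda^F)(I-\delta M_\gamma)$, and use (2.1). $\square$

**Theorem 3.3** *If $d_1<\infty$ and the data are analytic, then $\xi(\mathcal P)$ is a possibly empty convex set that is open in its affine hull. Conversely, every such subset of $\Omega$ equals $\xi(\mathcal P)$ for some analytic data on $(\mathbb R^3,\mathbb R^2)$.*

*Proof* The derivative of $I+rN$ is invertible when $N$ is monotone. By the inverse function theorem, both resolvents, and hence $W_\theta$, are analytic.

Let $L=\{v:h_i(v)+h_i(-v)=0\text{ for }i=0,1,2,3\}$. Each of these sums is nonnegative. So by (3.2), for every $\theta$, the set $L$ consists of those $v$ for which $\langle x-W_\theta x,v\rangle$ does not depend on $x$. Thus $L$ is a subspace, $h_\theta$ is linear on $L$, and $h_\theta(v+v')=h_\theta(v)+h_\theta(v')$ for $v'\in L$. We claim that
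$$\theta\in\mathcal P\iff h_\theta=0\text{ on }L\ \text{ and }\ h_\theta>0\text{ off }L.\tag{3.3}$$
The implication from right to left is Lemma 2.6(iii). For the converse, let $W_\theta x=x$. Then $h_\theta\ge0$, so $h_\theta=0$ on $L$. Suppose that $h_\theta(v)=0$. By Lemma 2.6(ii), $x+tv$ is fixed for $t\ge0$, and by analyticity it is fixed for all real $t$. Lemma 2.6(i) then gives $h_\theta(-v)=0$, so $v\in L$.

Convexity of $\xi(\mathcal P)$ follows from (3.2) and (3.3). Let $\theta,\theta'\in\mathcal P$, and for small $\varepsilon>0$ define $\theta_\varepsilon$ by $\xi(\theta_\varepsilon)=(1+\varepsilon)\xi(\theta)-\varepsilon\xi(\theta')$. Then $h_{\theta_\varepsilon}=0$ on $L$. The function $(\theta,v)\mapsto h_\theta(v)$ is a supremum of continuous functions, so it is lower semicontinuous. For small $\varepsilon$, therefore, $h_{\theta_\varepsilon}$ is positive on the compact unit sphere of $L^\perp$, and $\theta_\varepsilon\in\mathcal P$. Every segment in $\xi(\mathcal P)$ can thus be prolonged within it, so this convex set is relatively open.

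For the converse we use a construction that will be needed again. Let $H_0$ be a Hilbert space, $H_1=H_0\times\mathbb R^3$ and $H_2=\mathbb R^2$. Put
$$A(t,s)=(s_2,s_3),\quad U^F_\lambda(t,s)=(t,s+(\lambda,0,0)),\quad U_\gamma^Gz=z+(\gamma,0),\quad Sz=z+(0,1).$$
The resolvents come from constant operators. For any nonexpansive $T$ on $H_1$,
$$W_\theta(t,s)=T(t,s+\xi(\theta)).\tag{3.4}$$

Here take $H_0=\{0\}$. The choice $T=I$ gives $\mathcal P=\emptyset$. If $K\subset\Omega$ is nonempty, convex and relatively open, put
$$Ts=\mathbb E\,(I-P_{\overline K})(s+\mathbf n),$$
where $\mathbf n$ is a standard Gaussian vector. This mapping is nonexpansive and analytic. Lemma 2.6(i) and monotone convergence give $h_T(v)=\sup_{y\in K}\langle y,v\rangle$. Hence $h_\theta(v)=\sup_{y\in K}\langle y-\xi(\theta),v\rangle$. Condition (3.3) now says that $\xi(\theta)$ lies in the relative interior of $K$, which is $K$. $\square$

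The next theorem makes no smoothness assumption.

**Theorem 3.4** *There is a compact set $E\subset\Omega$ that is not the convergence set of any data for which $d_2=1$, or $d_1\le2$, or $\max\{d_1,d_2\}\le3$.*

*Proof* We write $\theta=(q,\gamma)$, where $q=(\lambda,\delta)$. Let $O_0$ be an open disc with closure in $(0,\infty)\times(0,1)$. Let $O_1,O_2,\dots$ list the open discs of rational centre and radius, each infinitely often. For a finite set $J$ of positive integers, put
$$\gamma_J=1+\sum_{k\in J}3^{-k},\qquad O_J=O_0\cap\bigcap_{k\in J}O_k.$$
Define
$$E=\overline{\bigcup_JO_J\times\{\gamma_J\}}.$$
This compact subset of $\Omega$ has three properties.

- (E1) Its projection on the $\gamma$-axis is nowhere dense, since it lies in a Cantor set.
- (E2) If $k\in J$ and $(q,\gamma_J)\in E$, then $q\in\overline{O_k}$. Indeed, $|\gamma_J-\gamma_{J'}|\ge3^{-k}/2$ whenever $k\notin J'$.
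- (E3) The convex hull of $\xi(E)$ has nonempty interior. Indeed, $\xi(O_0\times\{1\})$ is an open piece of a plane, and the points with $\gamma>1$ are mapped off that plane.

Suppose that $\mathcal P=E$ in one of the three cases.

*Step 1: the case $d_2=1$.* To a fixed point $x$ of $W_\theta$ attach the vectors
$$m=M_\gamma x,\qquad u=U_\lambda^F(x-\delta m),\qquad a=u-x=u-Tu,\qquad b=\frac{x-\delta m-u}{\lambda},$$
and also $z=U_\gamma^GAx$ and $g=(Ax-z)/\gamma$. Then
$$a+\lambda b+\delta m=0,\qquad m=A^*(\gamma g+z-Sz).\tag{3.5}$$
For $\theta'=(\lambda',\gamma',\delta')\in\Omega$ we have
$$a+\lambda'b+\delta'M_{\gamma'}x=0\ \Longrightarrow\ W_{\theta'}x=x.\tag{3.6}$$
Indeed, the hypothesis says that $x-\delta'M_{\gamma'}x=u+\lambda'b$, so (2.1) applies.

It follows that *$b$ and $m$ are linearly independent*. Otherwise (3.6), with $\gamma'=\gamma$, would put the whole intersection of $\Omega$ with a line through $\theta$ inside the compact set $E$.

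If $d_2=1$, then $M_{\gamma'}x=c(\gamma')m$, where $c$ is continuous and $c(\gamma)=1$. By (3.6), $(\lambda,\gamma',\delta/c(\gamma'))\in E$ for all $\gamma'$ near $\gamma$. This contradicts (E1). We may therefore assume that $d_1\le3$.

We also note that *$a$ and $b$ are the same for all fixed points of a given $W_\theta$*. Each factor of $W_\theta$ must preserve the distance between the successive images of two fixed points. An averaged mapping that preserves the distance between two points preserves their difference. Applied to $I-\delta M_\gamma$ and $U^F_\lambda$, this shows that $m$ and $b$ agree at the two points. By (3.5), so does $a$.

*Step 2: a common direction, and the case $d_1\le2$.* We have $h_\theta\ge0$ for $\theta\in E$. By (3.2), the same holds whenever $\xi(\theta)$ is in the convex hull of $\xi(E)$. By (E1) and (E3), there is $\theta^*\notin E$ with $\xi(\theta^*)$ interior to this hull. Lemma 2.6(iii), with $L=\{0\}$, gives $v\ne0$ with $h_{\theta^*}(v)=0$.

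All the numbers $h_i(v)$ are then finite. So $h_\theta(v)$ is an affine function of $\xi(\theta)$ with a local minimum equal to $0$, and all four $h_i(v)$ vanish. With $w=Av$, this means that
$$h_{TP_C}(v)=h_{U_\lambda^F}(v)=0,\qquad h_{SP_D}(w)=h_{U^G_\gamma}(w)=0\qquad(\lambda,\gamma>0).\tag{3.7}$$
For any fixed point $x$ of any $W_\theta$, (3.5) gives
$$\langle a,v\rangle+\lambda\langle b,v\rangle+\delta\gamma\langle g,w\rangle+\delta\langle z-Sz,w\rangle=0.$$
By (3.7) each term is nonpositive, so each is zero. Thus $a,b,m\in v^\perp$. Since $b$ and $m$ are independent, $d_1\le2$ is impossible.

From now on $d_1=3$ and $d_2\le3$, and $b,m$ form a basis of $v^\perp$. Lemma 2.6(ii), applied to the four mappings in (3.7), gives the following *shift property*: for $t\ge0$, the point $x+tv$ is again fixed by $W_\theta$, with the same $a,b,m,g$, and with $u+tv$ in place of $u$.

*Step 3: changing $\gamma$.* Let $\pi$ and $\pi'$ be the orthogonal projections onto $v^\perp$ and $w^\perp$. Call $y\in H_2$ *$\gamma$-neutral* if $\langle y-SU_\gamma^Gy,w\rangle=0$. In that case (3.7) shows that both $y-U^G_\gamma y$ and $(I-S)U^G_\gamma y$ are orthogonal to $w$. By Lemma 2.6(ii), neither vector changes when $y$ is replaced by $y+tw$ with $t\ge0$. Put
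$$\Lambda_\gamma=\{\pi'y:\ y\text{ is }\gamma\text{-neutral}\}.$$
Let $x$ be a fixed point of $W_{(q,\gamma)}$. By Step 2, $\pi'Ax\in\Lambda_\gamma$. We prove two claims about $x$.

**Claim A** *If $\gamma_k\to\gamma$ and $\pi'Ax\in\Lambda_{\gamma_k}$, then there are $q_k\to q$ with $(q_k,\gamma_k)\in E$ for all large $k$.*

Choose $t_k\ge0$ such that $Ax+t_kw$ is $\gamma_k$-neutral. Then $m_k=M_{\gamma_k}(x+t_kv)$ lies in $v^\perp$. The shift property and (2.2) give
$$\|m_k-m\|\le|\gamma_k-\gamma|\,\|g\|,$$
however large $t_k$ is. So for large $k$, the vectors $b,m_k$ form a basis of $v^\perp$. We can then write $a+\lambda_kb+\delta_km_k=0$ with $q_k=(\lambda_k,\delta_k)\to q$. Applying (3.6) to the fixed point $x+t_kv$ proves Claim A.

**Claim B** *The point $\pi'Ax$ is not interior to $\Lambda_\gamma$ relative to $w^\perp$.*

Suppose that $\Lambda_\gamma$ contains a closed ball of $w^\perp$ centred at $p_0=\pi'Ax$. For $p$ in this ball and large $t$, the point $y=p+tw$ is $\gamma$-neutral. The vector $\tilde g(p)=(y-U^G_\gamma y)/\gamma$ lies in $w^\perp$ and does not depend on the large $t$. Since $I-U^G_\gamma$ is nonexpansive, $\tilde g$ is Lipschitz. By (2.1),
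$$U^G_{\gamma'}\bigl(y+(\gamma'-\gamma)\tilde g(p)\bigr)=U^G_\gamma y.$$
Hence $p+(\gamma'-\gamma)\tilde g(p)\in\Lambda_{\gamma'}$.

For $\gamma'$ near $\gamma$, the mapping $p\mapsto p_0-(\gamma'-\gamma)\tilde g(p)$ is a contraction of the ball into itself. Its fixed point shows that $p_0\in\Lambda_{\gamma'}$. By (E1), we can take $\gamma_k\to\gamma$ outside the projection of $E$. This contradicts Claim A, and Claim B is proved.

In particular $w\ne0$, since otherwise $\Lambda_\gamma=H_2$. So $\dim w^\perp\le2$, and we regard $w^\perp$ as a subspace of $\mathbb R^2$.

*Step 4: localization.* By Baire's theorem and Proposition 3.2(ii), there are an integer $l$ and an open set $\mathcal U$ with $\emptyset\ne E\cap\mathcal U\subset\mathcal P_l$. Choose $J$ and a closed disc $Q\subset O_J$ with $Q\times\{\gamma_J\}\subset\mathcal U$. For $\theta\in E\cap\mathcal U$, put
$$X(\theta)=\{x\in\operatorname{Fix}(W_\theta):\|x\|\le l\},\qquad Y(\theta)=\{\pi(u+b):x\in X(\theta)\}.$$
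These sets are nonempty and convex. For $Y$ this holds because $u+b=x+a+b$, and $a+b$ depends only on $\theta$. The vectors $u,b$ are continuous in $(x,\theta)$, so $X$ and $Y$ have compact graphs over compact subsets of $E\cap\mathcal U$.

Let $x,x'$ be fixed points for parameters $(q,\gamma)$ and $(q',\gamma')$, and suppose that $\pi(u+b)=\pi(u'+b')$. After shifting one of them along $v$, we have $u+b=u'+b'$. By (2.1), $u=U_1^F(u+b)=u'$. So after the shift $b=b'$, $x=x'$ and $a=a'$. This has two consequences.

- (Y1) The original points satisfy $\pi'Ax=\pi'Ax'$.
- (Y2) If $\gamma=\gamma'$, then also $m=m'$, and (3.5) gives $q=q'$. Thus $Y(\cdot,\gamma)$ has pairwise disjoint values in the plane $v^\perp$.

*Step 5: the contradiction.* The mapping
$$Z(q)=\pi'A\,X(q,\gamma_J),\qquad q\in Q,$$
is admissible, and its values lie in $\Lambda_{\gamma_J}$. We show that its values at distinct interior points of $Q$ are disjoint.

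Suppose instead that $q\ne q'$ are interior points and that $x\in X(q,\gamma_J)$ and $x'\in X(q',\gamma_J)$ satisfy $\pi'Ax=\pi'Ax'$. Choose a rational disc $O$ with $q\in O$ and $q'\notin\overline O$. Choose a closed disc $Q_1\subset O\cap Q$ centred at $q$. Let $k\to\infty$ through the indices outside $J$ for which $O_k=O$, and put $\gamma_k=\gamma_{J\cup\{k\}}$. Then $\gamma_k\to\gamma_J$, and $Q_1\times\{\gamma_k\}\subset E\cap\mathcal U$ for large $k$.

By (Y2) and compactness of the graph of $Y$, Lemma 2.7(i) applies on $Q_1$ to $Y(\cdot,\gamma_J)$ and $Y(\cdot,\gamma_k)$. For large $k$, the vector $\pi(u+b)$ attached to $x$ is therefore also attached to a fixed point with parameter in $Q_1\times\{\gamma_k\}$. By (Y1),
$$\pi'Ax'=\pi'Ax\in\Lambda_{\gamma_k}.$$
Claim A, applied to $x'$, gives $(q_k,\gamma_k)\in E$ with $q_k\to q'$. But (E2) gives $q_k\in\overline O$, a contradiction.

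So $Z$ has pairwise disjoint values on a smaller disc. By Lemma 2.7(ii), there is a fixed point $x$ with parameter in $Q\times\{\gamma_J\}$ such that $\pi'Ax$ is interior to $Z(Q)\subset\Lambda_{\gamma_J}$. This contradicts Claim B. $\square$

We can now prove the classification.

**Theorem 3.5** *Fix $H_1,H_2$ and one of the four classes of data: arbitrary, smooth, analytic or affine. The following are equivalent.*

(a) *The convergence sets of the data in this class are exactly the $F_\sigma$ subsets of $\Omega$.*

(b) *Every compact subset of $\Omega$ is the convergence set of some data in this class.*

(c) *The dimensions satisfy the condition for the class:*

- *for arbitrary or smooth data, $d_1\ge3$, $d_2\ge2$ and $\max\{d_1,d_2\}\ge4$;*
- *for analytic data, $d_1=\infty$ and $d_2\ge2$;*
- *for affine data, $d_1=d_2=\infty$.*

*Proof* Clearly (a) implies (b).

Assume (b). Theorem 3.4 gives (c) for arbitrary and smooth data, and gives $d_2\ge2$ in every class. For analytic and affine data, Theorem 3.3 excludes two-point sets unless $d_1=\infty$. It remains to exclude affine data with $d_2<\infty$. For such data fix $\lambda$ and $\gamma$. The set
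$$\{(y,(I-SU_\gamma^G)Ax):\ x\in H_1,\ y\in H_2,\ x=TU^F_\lambda(x-A^*y)\}$$
is a possibly empty affine subspace of the finite-dimensional space $H_2\times H_2$. We have $(\lambda,\gamma,\delta)\in\mathcal P$ exactly when it contains a pair $(y,y')$ with $y=\delta y'$. This is a finite linear system with coefficients affine in $\delta$. The ranks of its matrix and augmented matrix are constant outside a finite set of $\delta$. So it is solvable for a finite or cofinite set of $\delta$, and $\mathcal P$ cannot be a closed ball. Thus (b) implies (c).

Assume (c), and let $E\subset\Omega$ be an $F_\sigma$. By Proposition 3.2, it suffices to realize $E$. Data can be carried to larger spaces by extending $A,N_F,N_G$ by zero and $T,S$ by the identity on the orthogonal complements. This preserves the class and $\mathcal P$, so four cases remain.

*Case 1: smooth data on $(\mathbb R^4,\mathbb R^2)$.* Use (3.4) with $H_0=\mathbb R$ and $T(t,s)=(\psi(t,s),0)$, where $\psi$ comes from Lemma 2.8(i) for $\xi(E)$. A point $(t,s)$ is fixed exactly when $s=0$ and $\psi(t,\xi(\theta))=t$. So $\mathcal P=E$.

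*Case 2: smooth data on $(\mathbb R^3,\mathbb R^4)$.* Take $\psi$ from Lemma 2.8(i) for the image of $E$ under the injection $\theta\mapsto(\lambda/\delta,1/\delta,\gamma)$. Put
$$Ax=(x,0),\qquad Tx=x+(0,0,1),\qquad U^F_\lambda x=x+(0,\lambda,0),$$
$$Sz=(\psi(z),0,0,0),\qquad U^G_\gamma z=z+(0,0,0,\gamma).$$
Then
$$W_\theta(t,s_1,s_2)=\bigl((1-\delta)t+\delta\psi(t,s_1,s_2,\gamma),\ (1-\delta)s_1+\lambda,\ (1-\delta)s_2+1\bigr).$$
A fixed point exists exactly when $\psi(t,\lambda/\delta,1/\delta,\gamma)=t$ is solvable. So $\mathcal P=E$.

*Case 3: analytic data on $(\ell^2\times\mathbb R^3,\mathbb R^2)$.* Take $\omega_k$ from Lemma 2.8(ii) for $\xi(E)$. Choose real trigonometric polynomials $p_k$, of suitably large period, with $|p_k-\omega_k|\le2^{-k}$ on the ball of radius $k$ in $\mathbb R^3$. Choose $\varepsilon_k\in(0,1)$ such that $\varepsilon_k\operatorname{Lip}(p_k)^2\le2^{-k}$, and such that $\varepsilon_k|p_k|\le2^{-k}$ on the ball of radius $k$ in $\mathbb C^3$. Use (3.4) with $H_0=\ell^2$ and
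$$T(t,s)=\Bigl(\bigl((1-\varepsilon_k)t_k+\varepsilon_kp_k(s)\bigr)_k,\ 0\Bigr).$$
This is a bounded linear function of $t$ plus an entire function of $s$, so it is analytic. It is nonexpansive, since convexity of the square gives
$$\|T(t,s)-T(t',s')\|^2\le\|t-t'\|^2+\sum_k\varepsilon_k|p_k(s)-p_k(s')|^2\le\|t-t'\|^2+\|s-s'\|^2.$$
A fixed point of $W_\theta$ exists exactly when $(p_k(\xi(\theta)))_k\in\ell^2$, that is, when $\theta\in E$.

*Case 4: affine data on $(\ell^2\times\ell^2,\ell^2)$.* Let $c_j=(\mu_j,\nu_j,\kappa_j)$, $j\ge1$, be dense in $(0,\frac12)^3$. Let $\Sigma$ be a closed subspace of $H_1$, to be chosen below. Put
$$A(t,s)=s,\qquad N_G=I,\qquad Sz=(\kappa_jz_j+2^{-j})_j,$$
$$N_F(t,s)=\Bigl(0,\Bigl(\frac{\mu_js_j}{1+\nu_j}\Bigr)_j\Bigr),\qquad T(t,s)=P_\Sigma\Bigl(t,\Bigl(\frac{s_j}{1+\nu_j}\Bigr)_j\Bigr).$$
Then $W_\theta(t,s)=P_\Sigma(t,V_\theta s)$, where
$$(V_\theta s)_j=\frac{\bigl(1-\delta+\delta\kappa_j/(1+\gamma)\bigr)s_j+\delta2^{-j}}{1+\nu_j+\lambda\mu_j}.$$
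The unique fixed point $s(\theta)\in\ell^2$ of $V_\theta$ has coordinates
$$s_j(\theta)=\frac{2^{-j}}{1+\langle c_j,\eta(\theta)\rangle},\qquad\eta(\theta)=\Bigl(\frac\lambda\delta,\frac1\delta,-\frac1{1+\gamma}\Bigr).$$
All the denominators exceed $\frac12$.

For every $n$ and every compact $K\subset\Omega$, the functions $s_j$ with $j\ge n$ span a dense subspace of the continuous functions on $K$. Indeed, suppose that a signed measure on $K$ annihilates them. By continuity it annihilates $1/(1+\langle c,\eta\rangle)$ for all $c\in[0,\frac12]^3$. Expanding at $c=0$ shows that it annihilates all polynomials in $\eta$. Since $\eta$ is injective, the measure is zero by the Stone-Weierstrass theorem.

Take $\omega_k$ from Lemma 2.8(ii) for $E$, and take compact sets $K_k$ increasing to $\Omega$. By the density just proved, we can successively choose vectors $y_k\in\ell^2$ with finite, pairwise disjoint supports such that
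$$|\langle s(\theta),y_k\rangle-\omega_k(\theta)|\le2^{-k}\qquad(\theta\in K_k).$$
Now define
$$\Sigma=\{(t,s)\in\ell^2\times\ell^2:\ t_k=\langle s,y_k\rangle\text{ for all }k\}.$$
A point $(t,s)$ is fixed by $W_\theta$ exactly when $(t,s)\in\Sigma$ and $(0,V_\theta s-s)\perp\Sigma$. Every finitely supported vector is the second component of an element of $\Sigma$. So the orthogonality condition means that $s=s(\theta)$. Hence $\theta\in\mathcal P$ exactly when $(\langle s(\theta),y_k\rangle)_k\in\ell^2$, that is, when $\theta\in E$. $\square$

We finish with the special cases that appear in [1] as Algorithms 3.3 and 3.5.

**Algorithm 3.6** Let $C=H_1$, $D=H_2$, $F=0$ and $G=0$. For $\delta\in(0,1)$, run (3.1) with the mapping $T(I+\delta A^*(S-I)A)$.

**Corollary 3.7** *If $d_1=1$, the step sizes for which Algorithm 3.6 converges form an interval, possibly empty or a single point. If $d_1\ge2$, every $F_\sigma$ subset of $(0,1)$ occurs, even with smooth data.*

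*Proof* Let $d_1=1$. Suppose that $\delta_1<\delta<\delta_2$, with convergence at $\delta_1$ and $\delta_2$ but not at $\delta$. Here $h_1=h_2=0$. By (3.2) and Lemma 2.6(iii), there is $v\ne0$ with $h_0(v)=h_3(v)=0$. For a fixed point at $\delta_1$ we have $b=0$ in (3.5), so $a+\delta_1m=0$. Both $\langle a,v\rangle$ and $\langle m,v\rangle$ are nonpositive, so $a=m=0$. By (3.6), the point is fixed for every step size, a contradiction.

For the second statement, take $H_1=\mathbb R^2$, $H_2=\mathbb R$, $A(t,s)=s$, $Sz=z+1$ and $T(t,s)=(\psi(t,s),0)$, with $\psi$ from Lemma 2.8(i) for the given set. A fixed point exists exactly when $\psi(t,\delta)=t$ is solvable. Larger spaces are treated as in Theorem 3.5. $\square$

**Algorithm 3.8** Let $T$ and $S$ be identities. For $\theta\in\Omega$, run (3.1) with the mapping $U^F_\lambda(I+\delta A^*(U^G_\gamma-I)A)$.

**Corollary 3.9** *Every convergence set of Algorithm 3.8 has the form $\{\theta\in\Omega:(\delta/\lambda,\gamma)\in E\}$, where $E$ is an $F_\sigma$ subset of $(0,\infty)^2$. Every set of this form occurs on $(\mathbb R^3,\mathbb R^2)$.*

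*Proof* Put $r=\delta/\lambda$. By (2.1), the fixed point equation is equivalent to $x=U_1^F(x-rM_\gamma x)$. So $\mathcal P$ has the stated form, with $E$ the image of the $\sigma$-compact set $\mathcal P$ under $\theta\mapsto(r,\gamma)$.

Conversely, given $E$, take $\psi$ from Lemma 2.8(i) for its image under the injection $(r,\gamma)\mapsto(r\gamma,r/(1+r))$. On $C=H_1=\mathbb R\times\mathbb R^2$, put $A(t,s)=s$ and $N_F(t,s)=(t-\psi(t,s),s)$. The operator $N_F$ is monotone by (2.3). Let $D=\mathbb R\times\{1\}$ and $G(z,z')=z_1-z_1'$, so that $U^G_\gamma s=(s_1+\gamma,1)$. The fixed point equation $N_Fx+rM_\gamma x=0$ becomes
$$s=\Bigl(r\gamma,\frac r{1+r}\Bigr),\qquad\psi(t,s)=t.$$
It is solvable exactly when $(r,\gamma)\in E$. $\square$

## References

1. Zhu, LJ, Yao, Z, Liou, YC, Yao, Y: Superimposed algorithms for the split equilibrium problems and fixed point problems. *J. Inequal. Appl.* **2014**, 380 (2014)
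2. He, ZH, Du, WS: On hybrid split problem and its nonlinear algorithms. *Fixed Point Theory Appl.* **2013**, 47 (2013)
3. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
4. Censor, Y, Zaknoon, M: Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529 (2018)
5. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **18**, 441-453 (2002)
6. Baillon, JB, Combettes, PL, Cominetti, R: Asymptotic behavior of compositions of under-relaxed nonexpansive operators. *J. Dyn. Games* **1**, 331-346 (2014). Numbering as in arXiv:1304.7078
7. Bauschke, HH, Moursi, WM: On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings. *Found. Comput. Math.* **20**, 1653-1666 (2020). Numbering as in arXiv:1809.01196
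8. Rockafellar, RT: *Convex Analysis*. Princeton University Press, Princeton (1970)
9. Moffat, SM, Moursi, WM, Wang, X: Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions. *Math. Program.* **160**, 193-223 (2016)
10. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **6**, 117-136 (2005)
11. Suzuki, T: Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces. *Fixed Point Theory Appl.* **2005**, 103-123 (2005)
12. Cellina, A: Approximation of set valued functions and fixed point theorems. *Ann. Mat. Pura Appl.* **82**, 17-24 (1969)
13. Ma, TW: Topological degrees of set-valued compact fields in locally convex spaces. *Diss. Math.* **92** (1972)
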